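# Theoretical limits of adversarial robustness through noise injection

Claude

*Autonomous unpublished manuscript*

## Abstract

Pinot et al. defined the robustness of a randomized classifier through a Rényi divergence, and certified it by adding noise to one layer of a network. We determine how far this method can go when the noise law, the width of the layer and all other layers are arbitrary. We give a $K$-class problem on which softmax sampling is accurate and robust at a constant radius. On the same problem, the best accuracy of certified noise injection drops from $1-o(1)$ to $o(1)$ at radius $(1+o(1))\log\Lambda/\Lambda$. Here $\Lambda\sim\log\log K/\log\frac{\lambda}{\lambda-1}$ for the divergence of order $1<\lambda<\infty$, and $\Lambda\sim\log^*K$ for the Kullback–Leibler divergence. This problem is the worst case, including the constant: one explicit noise matches the accuracy of every classifier with Lipschitz log-probabilities at the corresponding radius. The two certificates of Pinot et al. cannot exceed radii of order $1/\log K$ and $1/\sqrt{\log K}$.

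## 1 Introduction

Randomization can make a classifier provably stable under adversarial perturbations. Pinot et al. [1] call a randomized classifier robust when inputs at distance at most $\alpha$ give output distributions at Rényi divergence at most $\epsilon$. Their Theorem 1 supplies such classifiers. One adds noise from an exponential family to some layer, bounds the divergence at that layer, and carries the bound to the output by data processing.

The definition makes no reference to noise, and the construction leaves much freedom. The layers before the noise may be nonlinear, and other noise laws, which [1] proposes as future work, might do better. This raises two questions.

**Q1:** Can certified noise injection match every robust classifier, if the network and the noise are chosen freely?

**A1:** No, for any order of the divergence. Let the input be $K$ independent exponential scores, and let the label be the index of the largest. Softmax sampling is accurate and robust at an $\ell_\infty$ radius that does not depend on $K$. Every accurate noise injection has a certified radius that tends to zero (Theorems 1 and 3).

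**Q2:** What is the best noise injection, and how far from it are those of [1]?

**A2:** For every finite order, a Laplace law with one rapidly decaying tail attains our bound, including the leading constant (Theorem 2). The factor it loses in radius is exponentially smaller than for either certificate of [1] (Theorem 3).

The table gives the largest radius on the above problem, for fixed $\epsilon$ and fixed accuracy in $(0,1)$.

| Classifier | Order | Radius |
|---|---|---|
| Softmax sampling | any | $\Omega(1)$ |
| Best noise injection | $\lambda=1$ | $(1+o(1))\,\log(\log^*K)/\log^*K$ |
| Best noise injection | $1<\lambda<\infty$ | $(1+o(1))\log\frac{\lambda}{\lambda-1}\cdot\log\log\log K/\log\log K$ |
| Best noise injection | $\lambda=\infty$ | $\Theta(1/\log K)$ |
| Best Gaussian noise injection | any | $O(1/\sqrt{\log K})$ |

**Outline of the paper:** Section 2 reviews earlier work, and Section 3 defines the model. Section 4 states the main results, and Section 5 compares them with the certificates of [1]. Section 6 concludes. All proofs are in the supplementary material.

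## 2 Related works

Certified defenses based on noise were developed in [3, 4]. We work in the framework of [1, 2], where the randomized classifier itself is the object of study.

**Limits of noise injection:** Noise added to the *input* must grow polynomially with the dimension to certify a fixed $\ell_\infty$ radius [5, 6, 7]. These arguments do not apply after a nonlinear layer. Indeed, Theorem 2 has no dependence on the input dimension.

**Additive noise in differential privacy:** Softmax sampling is the exponential mechanism [8]. Steinke [9] asked whether adaptive Gaussian queries can match it, and Leeman and Manurangsi [10] showed that they nearly can. Asi et al. [11] proved a lower bound when the queries are sums over records. For partition selection, Harrison and Manurangsi [12] numerically exhibit a gap in Rényi privacy between the optimal rule and the additive noise that reproduces it. We know of no earlier lower bound that holds for every encoder and every noise law. Packing arguments [13] cannot give ours, since they apply to softmax sampling as well.

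**Origin of the techniques:** Bun et al. [14] used noise with doubly exponential tails to release histograms with $\log\log K$ error under bounded Rényi orders. Dagan and Kur [15] also design noise by controlling the decay of its tails. Our construction builds on this idea. The main novelty is the matching lower bound. The proof of Theorem 3 adapts the Wasserstein continuity argument of Polyanskiy and Wu [16], and the use of spectral gaps against Euclidean embeddings [17]. Our example is a version of the random energy model [18].

## 3 General definitions of robustness and noise injection

### 3.1 Risk, robustness and certificates

Let $\mathcal X$ be a normed space. A classifier $M$ maps each $x\in\mathcal X$ to a probability vector $M(x)$ on $[K]$. For a data distribution $\mathcal D$, set

$$\mathrm{Risk}_\alpha(M)=\mathbb E_{(x,y)\sim\mathcal D}\sup_{\|\tau\|\le\alpha}\big(1-M(x+\tau)_y\big),\qquad \mathrm{Acc}(M)=1-\mathrm{Risk}_0(M).$$

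The Rényi divergence between densities is $d_{R,\lambda}(g,g')=\frac1{\lambda-1}\log\int g^\lambda g'^{\,1-\lambda}$. Its limits at $\lambda=1$ and $\lambda=\infty$ are the Kullback–Leibler divergence $d_{KL}$ and the max-divergence.

**Definition 1 (Robustness).** A map $M$ from $\mathcal X$ to probability measures is $d_{R,\lambda}$-$(\alpha,\epsilon)$ *robust* if $d_{R,\lambda}(M(x),M(x'))\le\epsilon$ whenever $\|x-x'\|\le\alpha$.

This is the guarantee proved in Theorem 1 of [1], and the definition adopted in [2].

**Definition 2 (Certified noise injection).** A *noise injection* is a classifier that outputs $\rho(\psi(x)+X)$, where

- $\psi:\mathcal X\to\mathbb R^n$ is any measurable encoder, of any width $n$;
- $X$ is a random vector of any law, independent of the input;
- $\rho$ is any measurable, possibly randomized, decoder with values in $[K]$.

It is $(\lambda,\alpha,\epsilon)$-*certified* if $x\mapsto\mathrm{Law}(\psi(x)+X)$ is $d_{R,\lambda}$-$(\alpha,\epsilon)$ robust.

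Definition 2 uses the exact divergence at the noisy layer. It therefore covers Theorem 1 of [1], and every improvement that comes from a new noise law or a better sensitivity estimate.

### 3.2 On the choice of the classification problem

Let $\mathcal D_K$ be the following distribution, with $\mathcal X=(\mathbb R^K,\|\cdot\|_\infty)$. The coordinates of $x$ are independent exponential variables of mean one, and $y=\arg\max_i x_i$.

**Proposition 1 (Softmax sampling is accurate and robust).** *Let $\beta>1$ and $M_\beta(x)_i\propto e^{\beta x_i}$. Then $\mathrm{Acc}(M_\beta)\ge1-1/\beta$ on $\mathcal D_K$, and*
$$d_{R,\infty}(M_\beta(x),M_\beta(x'))\le2\beta\|x-x'\|_\infty .$$

So $M_\beta$ is robust at radius $\epsilon/(2\beta)$, for every order and every $K$.

Note that $M_\beta$ is itself a noise injection: add Gumbel noise to $\beta x$ and take the argmax. Its robustness comes from what the argmax discards. Our lower bounds say that no network of comparable accuracy has this robustness already at its noisy layer.

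## 4 The radius that noise injection can certify

### 4.1 A limit for every network and every noise

Fix $1\le\lambda<\infty$. Define $U=U_\lambda$ by $U(s)=0$ for $s\le0$, and as follows for $s\ge0$.

- If $\lambda>1$, then $U(s)=\kappa^s-1$, where $\kappa=\lambda/(\lambda-1)$.
- If $\lambda=1$, then $U(s)=s$ on $[0,1]$, and $U(s+1)=e^{U(s)}$.

Define $\Lambda$ and the *critical radius* $\alpha_\lambda(K)$ by

$$U(\Lambda)=\log K,\qquad \alpha_\lambda(K)=\frac{\log\Lambda}{\Lambda}.$$

Thus $\Lambda=\log(1+\log K)/\log\kappa$ for $\lambda>1$. For $\lambda=1$ we have $\Lambda=\log^*K+O(1)$, where $\log^*$ is the iterated logarithm.

**Theorem 1 (Noise injection fails at the critical radius).** *Fix $1\le\lambda<\infty$ and $\epsilon>0$. The supremum of the accuracy on $\mathcal D_K$, over all $(\lambda,\alpha_\lambda(K),\epsilon)$-certified noise injections, tends to $0$ as $K\to\infty$.*

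The proof has three steps.

1. A robust layer says little about a random set $A$ containing a fraction of order $\alpha^2/\epsilon$ of the classes. Its likelihood ratio against a reference density that ignores the scores in $A$ is therefore bounded, with high probability.
2. In about $\log(1/\alpha)/\alpha$ steps of size $\alpha$, the input can be moved to another typical input whose label lies in $A$.
3. Because the noise is additive, the log-likelihood ratio after $t$ steps is at most $U(t+O(1))$, with high probability. Finding the label requires it to reach about $\log K=U(\Lambda)$.

The accuracy under attack guaranteed by Theorem 2 of [1] is at most $\min(\mathrm{Acc},e^{-\epsilon})$. At the critical radius, that guarantee is therefore at most $o(1)$ for every certified noise injection, whatever the value of $\epsilon$.

One can also keep the radius fixed and ask for the smallest $\epsilon$.

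**Corollary 1 (Fixed radius).** *Fix $1<\lambda<\infty$, $\alpha>0$ and $a\in(0,1)$. A $(\lambda,\alpha,\epsilon)$-certified noise injection with accuracy at least $a$ on $\mathcal D_K$ has*
$$\epsilon=\Omega\big((\log K)^{2\alpha/(2\alpha+\log\kappa)}\big).$$

Softmax sampling has $\epsilon=O(1)$ in this setting.

### 4.2 An optimal noise

**Theorem 2 (The critical radius is attained).** *Fix $1\le\lambda<\infty$. For large $K$ there is an explicit noise on $\mathbb R^K$, with independent coordinates, that has the following properties. All $o(1)$ terms depend only on $K$ and $\lambda$.*

1. *Let $M$ be a $K$-class classifier on any normed space, with $d_{R,\infty}(M(x),M(x'))\le L\|x-x'\|$ for all $x,x'$. Some injection $M'$ of this noise is certified at order $\lambda$, with $\epsilon=o(1)$ and radius*
$$\alpha=(2-o(1))\,\alpha_\lambda(K)/L,$$
*and satisfies $M'(x)_i\ge M(x)_i-o(1)$ for all $x$ and $i$.*
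2. *On $\mathcal D_K$, some injection of this noise has accuracy $1-o(1)$ and is certified at order $\lambda$, with $\epsilon=o(1)$ and radius $(1-o(1))\,\alpha_\lambda(K)$.*

In item 1, the risk and the adversarial risk increase by $o(1)$, for every data distribution and every attack radius.

The constant $2$ in item 1 is optimal. Suppose it could be replaced by $c>2$, and take $M=M_\beta$ with $1<\beta<c/2$ and $L=2\beta$. We would obtain accuracy $1-1/\beta-o(1)$ beyond the critical radius, contradicting Theorem 1.

The density of the noise is proportional to
$$\exp\Big(-b\|z\|_1-\sum_iU(z_i-W)\Big)$$
for suitable $b$ and $W$. This is an exponential family in the sense of [1]. Its carrier term has no finite modulus of continuity, so Theorem 1 of [1] does not cover it.

## 5 Comparison with the Exponential family certificates

Theorem 1 of [1] has two items. The first concerns exponential families with moduli of continuity, and is proved by bounding the max-divergence. It is thus a certificate of order $\infty$. The second concerns Gaussian noise.

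**Theorem 3 (Limits of the two certificates).** *Fix $a\in(0,1)$. There is a constant $C_a$ such that the following holds for large $K$. Consider a $(\lambda,\alpha,\epsilon)$-certified noise injection with $\alpha\le1$ and accuracy at least $a$ on $\mathcal D_K$.*

1. *If $\lambda=\infty$, then $\alpha\le C_a\,\epsilon/\log K$, for any noise law. Laplace noise attains this order.*
2. *If the noise is a non-degenerate Gaussian, then $\alpha\le C_a\sqrt{\epsilon/\log K}$, for any $\lambda\ge1$.*

## 6 Conclusion and future works

Certified noise injection reaches only part of Rényi robustness. We determined its worst-case loss in radius up to a factor $1+o(1)$ for every finite order. The results are asymptotic and involve slowly growing functions, so we claim no practical gain at the sizes of current benchmarks.

Our lower bounds concern $\ell_\infty$ attacks and certificates drawn from a single layer. Euclidean attacks, and certificates that combine several noisy layers, are natural next cases. We also do not know the optimal exponent in Corollary 1.

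# Supplementary Material

## A Notations and definitions

Logarithms are natural, $s_+=\max(s,0)$, and $I$ denotes mutual information. We write $x_{(1)}\ge x_{(2)}\ge\cdots$ for the sorted coordinates of $x$, and $\rho_i(z)$ for the probability that the decoder outputs $i$ at $z$. We use the following standard facts.

**(F1)** The divergence $d_{R,\lambda}$ is non-decreasing in $\lambda$, is additive over products, and satisfies data processing [19].

**(F2)** For densities $g,g'$, we have $\|\sqrt g-\sqrt{g'}\|_2^2\le d_{KL}(g,g')$ and $\int g\,(\log\frac g{g'})_+\le d_{KL}(g,g')+1$.

**(F3)** For every law $Q$, we have $I(V;Z)\le\mathbb E\,d_{KL}(\mathrm{Law}(Z\mid V),Q)$. If the coordinates of $V$ are independent, then $\sum_iI(V_i;Z)\le I(V;Z)$.

**(F4)** If an event has probability $a$ under the law of $(V,Z)$, and $a'$ under the product of its marginals, then $I(V;Z)\ge a\log(1/a')-\log2$.

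**(F5)** The Efron–Stein inequality [20] states that a square-integrable function $F$ of independent variables satisfies $\mathrm{Var}\,F\le\sum_i\mathbb E\,\mathrm{Var}_iF$. Here $\mathrm{Var}_i$ is the variance in the $i$-th variable alone. It extends to functions with values in a separable Hilbert space by summing over a basis.

**(F6)** Under $\mathcal D_K$, the gaps $x_{(j)}-x_{(j+1)}$ for $1\le j<K$ are independent exponential variables of rate $j$ [21].

**Regularization of the noise.** To prove an upper bound on the accuracy, we may assume that $X$ has a positive continuous density $f$. First, approximate $\rho$ in $L^1(\mathrm{Law}(\psi(x)+X))$ by a continuous map into the simplex. This changes the accuracy arbitrarily little. Then add an independent $\mathcal N(0,\sigma^2I)$ vector to $X$. The certificate is preserved by (F1), and the accuracy converges as $\sigma\to0$ by dominated convergence. We make this assumption in the lower bounds of Sections B.2 and B.4.

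## B Main proofs

### B.1 Proof of Proposition 1

The numerator and the denominator of $M_\beta(x)_i$ each change by a factor of at most $e^{\beta\|x-x'\|_\infty}$. This gives the divergence bound.

Next, $M_\beta(x)_y=1/(1+S)$, where $S=\sum_{j=1}^{K-1}e^{-\beta(x_{(1)}-x_{(j+1)})}$. By (F6), the $j$-th term has mean $a_j=\prod_{i\le j}\frac i{i+\beta}$. With $a_0=1$, we have
$$(\beta-1)a_j=ja_{j-1}-(j+1)a_j.$$
Summing over $j$ gives $\mathbb ES\le1/(\beta-1)$. By Jensen's inequality, $\mathrm{Acc}(M_\beta)\ge1/(1+\mathbb ES)\ge1-1/\beta$. ∎

### B.2 Proof of Theorem 1 and Corollary 1

Both follow from a non-asymptotic bound.

**Proposition 2.** *Let $1\le\lambda<\infty$ and $0<\eta<1/4$. There is $C=C(\lambda,\eta)$ with the following property. For $\alpha>0$ and $\epsilon\ge1$, define $\gamma,p,t,m$ by*
$$\gamma=1-e^{-\alpha/2},\qquad p=\frac{\eta\gamma^2}{32\epsilon},\qquad t=\Big\lceil\frac1{2\alpha}\log\frac1{\eta p}\Big\rceil,\qquad U(m)=C\epsilon.$$
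*Then every $(\lambda,\alpha,\epsilon)$-certified noise injection satisfies, on $\mathcal D_K$,*
$$\mathrm{Acc}\le4\eta+\frac{3}{pK}\,e^{U(t+m)}.$$

The proof uses the following random objects, which are jointly independent of $X$.

- The input $x$ is drawn from $\mathcal D_K$, and $k_i=\lfloor x_i/\alpha\rfloor$.
- The vector $u$ has coordinates $u_i=k_i+\zeta_i$, where the $\zeta_i\in\{0,1\}$ are independent fair bits. Note that $\|x-\alpha u\|_\infty\le\alpha$.
- The set $A$ contains each $i\in[K]$ independently with probability $p$, and is independent of $(x,u)$.
- The vector $u'$ is obtained from $u$ by replacing its coordinates in $A$ with fresh independent copies.

**Lemma 1 (Poincaré inequality).** *Let $F$ be a square-integrable function of $u$ with values in a Hilbert space. For every function $G_i$ of $(u_{-i},k_i)$,*
$$\mathbb E\,\mathrm{Var}_iF\le4\gamma^{-2}\,\mathbb E\|F-G_i\|^2.$$

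*Proof.* Condition on $u_{-i}$ and drop the index $i$. Put
$$a^2=\mathbb E\|F(k)-F(0)\|^2,\qquad d^2=\mathbb E\|F(k+1)-F(k)\|^2.$$
Since $u$ equals $k$ or $k+1$ with equal probability,
$$d^2\le2\,\mathbb E\|F(k+1)-G(k)\|^2+2\,\mathbb E\|F(k)-G(k)\|^2=4\,\mathbb E\|F(u)-G(k)\|^2.$$
The event $k\ge1$ has probability $e^{-\alpha}$, and conditionally on it $k$ has the law of $k+1$. Hence
$$a^2=e^{-\alpha}\,\mathbb E\|F(k+1)-F(0)\|^2\le e^{-\alpha}(a+d)^2,$$
which gives $a+d\le d/\gamma$. Finally, $\mathrm{Var}\,F(u)\le\mathbb E\|F(u)-F(0)\|^2\le(a+d)^2$. ∎

Set $c=\frac12\log(\eta/p)$, $x^0=x+c\mathbf 1$ and $Z=\psi(x^0)+X$. Let $g_u$ be the conditional density of $Z$ given $u$. Our reference density is
$$q=g_{u'}.$$
It is a mixture of translates of $f$. Given $A$, it is independent of $(x_i)_{i\in A}$.

**Lemma 2 (A small random set of classes is hidden).** *With probability at least $1-2\eta$,*
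$$\log\frac{f(X)}{q(Z)}\le\frac{3\epsilon}{\eta}.$$

*Proof.* Apply (F3) conditionally on $u$, with $Q=\mathrm{Law}(\psi(\alpha u+c\mathbf 1)+X)$. The certificate gives
$$\mathbb E\log\frac{f(X)}{g_u(Z)}=I(x;Z\mid u)\le\epsilon.$$
By (F2), Markov's inequality and $\epsilon\ge1$, we have $\log(f(X)/g_u(Z))\le2\epsilon/\eta$ except with probability $\eta$.

Given $u$, the $k_i$ are independent. Hence (F3) also gives $\sum_iI(k_i;Z\mid u)\le\epsilon$. Let $F(u)=\sqrt{g_u}\in L^2(\mathbb R^n)$. Let $G_i$ be the square root of the conditional density of $Z$ given $(u,k_i)$. It depends only on $(u_{-i},k_i)$, because $\zeta_i$ is independent of $(Z,u_{-i},k_i)$. By (F2), $\mathbb E\|F-G_i\|^2\le I(k_i;Z\mid u)$. Lemma 1 now yields
$$\sum_i\mathbb E\,\mathrm{Var}_iF\le4\epsilon/\gamma^2.$$

Apply (F5) to the coordinates in $A$, and average over $A$:
$$\mathbb E\|F(u)-F(u')\|^2\le2p\sum_i\mathbb E\,\mathrm{Var}_iF\le8p\epsilon/\gamma^2=\eta/4.$$
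Given $(u,u',A)$, the vector $Z$ has density $g_u$. Wherever $g_u>4g_{u'}$, we have $g_u\le4(\sqrt{g_u}-\sqrt{g_{u'}})^2$. Therefore $\mathbb P(g_u(Z)>4q(Z))\le\eta$. The lemma follows, since $2\epsilon/\eta+\log4\le3\epsilon/\eta$. ∎

**Lemma 3 (Moving the label into $A$).** *There is a function $x^+$ of $(x,A)$ such that, with $y^+=\arg\max_ix_i^+$:*

1. *$x^+$ has the same law as $x$;*
2. *$\|x^+-x^0\|_\infty\le t\alpha$;*
3. *$\mathbb P(y^+\notin A)\le\eta+e^{-pK}$;*
4. *if $y^+\in A$, then $y^+=\arg\max_{i\in A}x_i$.*

*Proof.* Define $h>0$ by $pe^h=1-\eta$. For $s\ge0$, let
$$H(s)=\frac{e^{-s}-p\min(1,e^{h-s})}{1-p}.$$
This function is continuous and strictly decreasing from $1$ to $0$, and it satisfies $\eta e^{-s}\le H(s)\le e^{-s}$. Set
$$x_i^+=x_i+h\quad(i\in A),\qquad x_i^+=H^{-1}(e^{-x_i})\quad(i\notin A).$$
The coordinates are independent, and
$$\mathbb P(x_i^+>s)=p\min(1,e^{h-s})+(1-p)H(s)=e^{-s}.$$
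This proves item 1.

The bounds on $H$, together with $h\le\log(1/p)$, give $x_i^+-x_i\in[\log\eta,\log(1/p)]$. This interval has midpoint $c$ and half-length $\frac12\log\frac1{\eta p}$, which proves item 2.

At a value $s>h$, the case $i\in A$ contributes $pe^{h-s}=(1-\eta)e^{-s}$ to the density of $x_i^+$. So, given $x^+$, an index with $x_i^+>h$ lies in $A$ with probability $1-\eta$. Also,
$$\mathbb P(\max_ix_i^+\le h)=(1-e^{-h})^K\le e^{-pK}.$$
This proves item 3. Item 4 holds because all coordinates in $A$ receive the same shift. ∎

The next lemma is where additivity is essential. It compares two inputs under the same draw of the noise.

**Lemma 4 (One step).** *Fix a mixture $q$ of translates of $f$, and two inputs $v,v'$ with $\|v-v'\|\le\alpha$. Put*
$$R=\log\frac{f(X)}{q(X+\psi(v))},\qquad R'=\log\frac{f(X)}{q(X+\psi(v'))}.$$
*For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
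$$R'\le\kappa R+\epsilon+\frac{\log(1/\delta)}{\lambda-1}\quad(\lambda>1),\qquad R'\le R+\frac{(\epsilon+1)e^R}{\delta}\quad(\lambda=1).$$

*Proof.* Write $s=\psi(v)$ and $s'=\psi(v')$. The certificate gives $d_{R,\lambda}(f(\cdot-s'),f(\cdot-s))\le\epsilon$. Translate both laws by $-s-s'$, and convolve both with the mixing measure of $q$. By (F1),
$$d_{R,\lambda}(q(\cdot+s),q(\cdot+s'))\le\epsilon.$$
For $\lambda>1$, the powers of $f$ cancel in the following expectation:
$$\mathbb E\,e^{(\lambda-1)R'-\lambda R}=\int q(z+s)^\lambda q(z+s')^{1-\lambda}\,dz\le e^{(\lambda-1)\epsilon}.$$
For $\lambda=1$, the same cancellation and (F2) give
$$\mathbb E\big[e^{-R}(R'-R)_+\big]=\int q(z+s)\Big(\log\frac{q(z+s)}{q(z+s')}\Big)_+dz\le\epsilon+1.$$
Markov's inequality concludes in both cases. ∎

*Proof of Proposition 2.* Let $x^0,x^1,\dots,x^t=x^+$ be equally spaced points on a segment. Consecutive points are within distance $\alpha$, by Lemma 3. Put
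$$R_j=\log\frac{f(X)}{q(X+\psi(x^j))}.$$
Condition on $(x,u,u',A)$, which is independent of $X$, and apply Lemma 4 to step $j$ with $\delta=\eta2^{-j}$. By Lemma 2 and a union bound, with probability at least $1-3\eta$ all these inequalities hold and $R_0\le3\epsilon/\eta$. We claim that on this event
$$R_t\le U(t+m).\tag{1}$$

If $\lambda>1$, unrolling the recursion gives
$$R_t\le\kappa^t\Big(\frac{3\epsilon}\eta+\sum_{j\ge1}\kappa^{-j}\Big(\epsilon+\frac{\log(2^j/\eta)}{\lambda-1}\Big)\Big)\le C\epsilon\,\kappa^t$$
for a suitable $C(\lambda,\eta)$. This is at most $(C\epsilon+1)\kappa^t-1=U(t+m)$.

If $\lambda=1$, let $B_0=3\epsilon/\eta$ and $B_j=e^{3B_{j-1}}$. Then $B_{j-1}\ge\max(j,3\epsilon/\eta)$, so by induction
$$R_j\le B_{j-1}+\frac{2\epsilon}\eta\,2^je^{B_{j-1}}\le\Big(1+\frac{2\epsilon}\eta\Big)e^{2B_{j-1}}\le B_j.$$
Take $C=18/\eta$, so that $6B_0=U(m)$. Since $6B_j\le e^{6B_{j-1}}$, we get $6B_j\le U(j+m)$ for all $j$. This proves (1).

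By item 1 of Lemma 3, $\mathrm{Acc}=\mathbb E\,\rho_{y^+}(X+\psi(x^+))$. Inequality (1) says that, at the observed point $z$, the density $f(z-\psi(x^+))$ is at most $e^{U(t+m)}q(z)$. Hence
$$\mathrm{Acc}\le3\eta+\mathbb P(y^+\notin A)+e^{U(t+m)}\,\mathbb E\Big[\mathbf 1_{y^+\in A}\int\rho_{y^+}q\Big].$$
Given $(A,u')$ with $A\ne\emptyset$, the index $\arg\max_{i\in A}x_i$ is uniform on $A$, and the numbers $\int\rho_iq$ are fixed and sum to one. By item 4 of Lemma 3, the last expectation is at most
$$\mathbb E\,\frac{\mathbf 1_{A\neq\emptyset}}{|A|}\le\mathbb E\,\frac2{|A|+1}\le\frac2{pK}.$$
Item 3 of Lemma 3 and the bound $e^{-pK}\le1/(pK)$ finish the proof. ∎

*Proof of Theorem 1.* We may assume $\epsilon\ge1$. Fix $\eta$, so that $m$ is a constant, and take $\alpha=\log\Lambda/\Lambda$. Then $\log(1/p)=2\log(1/\alpha)+O(1)$, which is $o(\log K)$. Moreover,
$$t\le\frac{\Lambda}{\log\Lambda}\big(\log\Lambda-\log\log\Lambda+O(1)\big).$$
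Hence $\Lambda-(t+m)\to\infty$, and $U(t+m)=o(U(\Lambda))=o(\log K)$. Proposition 2 gives $\mathrm{Acc}\le4\eta+K^{-1+o(1)}$, uniformly over noise injections. Since $\eta$ is arbitrary, the theorem follows. ∎

*Proof of Corollary 1.* Apply Proposition 2 with $\eta=a/5$ and $\bar\epsilon=\max(\epsilon,1)$. Now $t=\frac{\log\bar\epsilon}{2\alpha}+O(1)$, so
$$\log K\le(C\bar\epsilon+1)\kappa^t+\log\frac3{\eta p}=O\big(\bar\epsilon^{\,1+\log\kappa/(2\alpha)}\big).$$
For large $K$ this forces $\bar\epsilon=\epsilon$, and gives the claim. ∎

### B.3 Proof of Theorem 2

**Lemma 5 (The noise).** *Let $0<b\le1/2$ and $W=\frac2b\log\frac1b$. Let $\xi$ have a density proportional to $\exp(-b|z|-U(z-W))$ on $\mathbb R$. Then*
$$\mathbb P(|\xi|>W)\le2b^2,\qquad\mathbb P(\xi>W+\Lambda)\le b^2/K.$$
*Moreover, $d_{R,\lambda}(\mathrm{Law}(\xi+v),\mathrm{Law}(\xi))\le C_\lambda b^2$ for all $|v|\le1$.*

*Proof.* Let $f_0(z)=\frac b2e^{-b|z|}$, and write $\mathbb E_0$ and $\mathbb P_0$ for $z\sim f_0$. Then $\mathbb P_0(z>W)=b^2/2$. The density of $\xi$ is $f_0(z)e^{-U(z-W)}/c_0$, with $c_0\ge1-b^2/2$. Both tail bounds follow, using $e^{-U(\Lambda)}=1/K$.

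Let $D$ be the divergence in question, and let $\ell(z)=\log(f_0(z)/f_0(z+v))$. We have $|\ell|\le b$ and $\mathbb E_0e^{-\ell}=1$. Since $e^{-\ell}\le1-\ell+\ell^2$, this gives $\mathbb E_0\ell\le b^2$. Consequently $\mathbb E_0e^{(\lambda-1)\ell}\le1+O_\lambda(b^2)$.

Both $U(z-W)$ and $U(z+v-W)$ vanish unless $z>W-1$, and $\mathbb P_0(z>W-1)\le b^2$.

If $\lambda>1$, then $(\lambda-1)U(s+1)-\lambda U(s)\le1$ for every real $s$. Since $U$ is non-decreasing,
$$e^{(\lambda-1)D}=c_0^{-1}\,\mathbb E_0\,e^{(\lambda-1)\ell+(\lambda-1)U(z+v-W)-\lambda U(z-W)}\le1+O_\lambda(b^2).$$

If $\lambda=1$, then $U(s+1)\le e^{U(s)}$ for every real $s$, and
$$D=c_0^{-1}\,\mathbb E_0\Big[e^{-U(z-W)}\big(\ell+U(z+v-W)-U(z-W)\big)\Big].$$
The integrand equals $\ell$ when $z\le W-1$. Otherwise it is at most $b+1\le\ell+2$. Hence $D\le3b^2/c_0$. ∎

*Proof of Theorem 2.* Choose
$$b=\frac{\log^3\Lambda}\Lambda,\qquad N=\Big\lfloor\frac{\Lambda^2}{\log^7\Lambda}\Big\rfloor,\qquad r=2\log\Lambda-8\log\log\Lambda.$$
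As $K\to\infty$,
$$Nb^2\to0,\qquad rW/\Lambda\to0,\qquad\log N-r\to\infty.\tag{2}$$
Let $X$ consist of $K$ independent copies of $\xi$.

In both items we take $\psi=s/\alpha$, where $s:\mathcal X\to[0,\infty)^K$ has $1$-Lipschitz coordinates and at most $N$ nonzero entries at each point. If $\|x-x'\|\le\alpha$, then $\psi(x)-\psi(x')$ has at most $2N$ nonzero entries, all in $[-1,1]$. By Lemma 5 and (F1), the injection is certified with $\epsilon=2C_\lambda Nb^2=o(1)$.

Write $Z=\psi(x)+X$. Let $E_x$ be the event that $|X_i|\le W$ whenever $s_i(x)>0$, and that $X_i\le W+\Lambda$ for all $i$. By Lemma 5,
$$\mathbb P(E_x)\ge1-(2N+1)b^2=1-o(1).$$

*Item 1.* Take
$$s_i(x)=\frac1L\big(\log(N\,M(x)_i)\big)_+,\qquad\alpha=\frac r{L\Lambda}.$$
These scores are $1$-Lipschitz by the hypothesis on $M$. Fewer than $N$ are positive, since $M(x)$ is a probability vector. The decoder computes
$$\hat p_i=\frac1N\,e^{L\alpha(Z_i-W)}\,\mathbf 1\{Z_i>W+\Lambda\}.$$
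If $\sum_i\hat p_i\le1$, it outputs each $i$ with probability at least $\hat p_i$. Otherwise it outputs any label.

On $E_x$, the coordinates with $s_i(x)=0$ fail the threshold, and the others have $\hat p_i\le M(x)_i$. So the sum is at most one. Let
$$\delta_K=N^{-1}e^{L\alpha(\Lambda+2W)}=N^{-1}e^{r+2rW/\Lambda},$$
which tends to zero by (2). If $M(x)_i>\delta_K$, then $\psi_i(x)>\Lambda+2W$. On $E_x$, this coordinate passes the threshold and has $\hat p_i\ge e^{-2rW/\Lambda}M(x)_i$. If $M(x)_i\le\delta_K$, there is nothing to prove. Thus $M'(x)_i\ge M(x)_i-o(1)$, uniformly in $x$ and $i$.

*Item 2.* For large $K$ we have $N<K$. Take
$$s_i(x)=\tfrac12(x_i-x_{(N+1)})_+,\qquad\alpha=\frac r{2\Lambda},\qquad\rho(z)=\arg\max_iz_i.$$
By (F6), the variable $x_{(1)}-x_{(N+1)}$ has mean at least $\log N$ and variance at most $2$. Also, $x_{(1)}-x_{(2)}$ is exponential of mean one. By (2) and Chebyshev's inequality, with probability $1-o(1)$,
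$$x_{(1)}-x_{(N+1)}>2\alpha(\Lambda+2W),\qquad x_{(1)}-x_{(2)}>4\alpha W.$$
On $E_x$, the first inequality gives $Z_y>Z_i$ whenever $s_i(x)=0$. The second gives $Z_y>Z_i$ for every other $i\ne y$. The accuracy is therefore $1-o(1)$. ∎

### B.4 Proof of Theorem 3

**Lemma 6 (Continuity of information).** *Let the injection be $(\infty,\alpha,\epsilon)$-certified. Let $(T,v,v')$ be random and independent of $X$, where $T$ takes finitely many values and $\|v-v'\|\le\alpha$ almost surely. Then*
$$|I(T;\psi(v)+X)-I(T;\psi(v')+X)|\le4\epsilon.$$

*Proof.* Let $g$ and $g'$ be the densities of $Z=\psi(v)+X$ and $Z'=\psi(v')+X$. The certificate gives $|\log g-\log g'|\le\epsilon$ everywhere.

Translation by $Z-Z'=\psi(v)-\psi(v')$ changes $\log f$ by at most $\epsilon$ at every point. The same then holds for $\log g'$, because $g'$ is a mixture of translates of $f$. Hence $|\log g(Z)-\log g'(Z')|\le2\epsilon$ almost surely. The same argument applies to the conditional densities given $T$. Subtract the two estimates and take expectations. ∎

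*Proof of item 1.* Let $v^j$ be the coordinatewise minimum of $x$ and $j\alpha$. Put
$$S_j=\{i:x_i>j\alpha\},\qquad Z_j=\psi(v^j)+X,\qquad I_j=I(S_j;Z_j).$$
By memorylessness, $(S_{j+1},Z_j)$ has the law of $(S_j\cap B,Z_j)$, where the independent set $B$ contains each index independently with probability $e^{-\alpha}$.

Let $\sigma$ be the indicator vector of $S_j$. Its coordinates are independent, so for fixed $B$ the chain rule gives
$$I(\sigma_B;Z_j)\le\sum_{i\in B}I(\sigma_i;Z_j\mid\sigma_1,\dots,\sigma_{i-1}).$$
Averaging over $B$ yields $I(S_{j+1};Z_j)\le e^{-\alpha}I_j$. By Lemma 6, $I_{j+1}\le e^{-\alpha}I_j+4\epsilon$. Since $I_0=0$ and $\alpha\le1$, we get $I_j\le8\epsilon/\alpha$ for all $j$.

Set $\eta=a/3$, $j=\lfloor\log(\eta K)/\alpha\rfloor$ and $J=\lceil\log(K/\eta)/\alpha\rceil$. Applying Lemma 6 another $J-j$ times gives
$$I(S_j;Z_J)=O_a(\epsilon/\alpha).$$
Each of the events $v^J\ne x$ and $S_j=\emptyset$ has probability at most $\eta$. Therefore $\rho(Z_J)\in S_j$ with probability at least $\eta$. Under the product of the marginals, this probability is $e^{-j\alpha}\le e/(\eta K)$. By (F4) and data processing,
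$$I(S_j;Z_J)\ge\eta\log(\eta K/e)-\log2.$$
The two estimates give $\alpha\le C_a\epsilon/\log K$.

For the converse, take $\psi_i(x)=(x_i-x_{(2)})_+/(2\alpha)$. Its $\ell_1$-sensitivity at radius $\alpha$ is at most $2$, so Laplace noise of scale $2/\epsilon$ gives the certificate. With probability at least $1-1/K$, every noise coordinate has magnitude at most $4\log K/\epsilon$. The argmax decoder then succeeds whenever $x_{(1)}-x_{(2)}>16\alpha\log K/\epsilon$. Its accuracy is at least $e^{-16\alpha\log K/\epsilon}-1/K$. ∎

*Proof of item 2.* After an affine change of coordinates, the noise is standard Gaussian. The certificate gives $\|\psi(x)-\psi(x')\|_2^2\le2\epsilon$ whenever $\|x-x'\|_\infty\le\alpha$. In particular, $\psi$ grows at most linearly and is square-integrable.

Take $u$, $k$ and $\gamma$ as in Section B.2. Let $F=\mathbb E[\psi(x)\mid u]$ and $G_i=\mathbb E[\psi(x)\mid u,k_i]$, which depends only on $(u_{-i},k_i)$. Given $u$, the $k_i$ are independent, so the $G_i-F$ are projections of $\psi(x)-F$ onto mutually orthogonal subspaces. Hence
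$$\sum_i\mathbb E\|G_i-F\|^2\le\mathbb E\|\psi(x)-F\|^2\le\mathbb E\|\psi(x)-\psi(\alpha u)\|^2\le2\epsilon.$$
Lemma 1 and (F5) give $\mathrm{Var}\,F\le8\epsilon/\gamma^2$, and so $\mathrm{Var}\,\psi(x)\le10\epsilon/\gamma^2$. Apply (F4), and then (F3) with $Q=\mathcal N(\mathbb E\psi(x),I)$:
$$a\log K-\log2\le I(x;\psi(x)+X)\le5\epsilon/\gamma^2.$$
Since $\gamma\ge\alpha/3$ for $\alpha\le1$, the claim follows. ∎
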